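# Forecasting with Probability Weights: Minimax Exponents with and without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weighted Nadaraya-Watson method aims at the accuracy of local linear fitting with weights that form a probability distribution. We determine when this aim can be met in one-step forecasting. We assume bounded covariates in $\mathbb R^d$, bounded functions of the response, martingale difference errors, and two bounded derivatives of the regression function. No design density is needed. For stationary series whose covariates have α-mixing coefficients $O(t^{-\theta})$, the minimax mean squared error of a predictive distribution that must serve all such functions is $n^{-\kappa}$ up to logarithms, where

$$\kappa=\min\left\{\frac4{d+4},\ 1-\frac{d+1}{(d+5)(1+\theta)}\right\}.$$

The local linear exponent is therefore attainable exactly when $\theta\ge4/\{d(d+5)\}$. Without mixing the exponent is $4/(d+5)$, so positivity costs one dimension. For a scalar covariate driven by a stationary reversible Markov chain, with no mixing assumption, the exponent is $3/4$. A single recentred Nadaraya-Watson estimator attains all of these exponents.

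*Key words and phrases:* α-mixing; forecasting; local linear smoothers; minimax rate; nonnegative weights; prediction interval; reversible Markov chain.

*AMS 2020 subject classification.* Primary 62G08, 62M20; secondary 62C20, 60J10.

## 1 Introduction

Forecasting is one of the main uses of nonparametric regression. One observes $(X_1,Y_1),\dots,(X_n,Y_n)$ and a current covariate $X_{n+1}$, often a vector of $d$ lagged values, and wants the conditional law of $Y_{n+1}$. A linear smoother answers by placing a weight $w_t$ on each $Y_t$. We speak of *probability weights* when the $w_t$ are nonnegative and sum to one. The answer is then a distribution, and means, quantiles and prediction intervals can all be read from one fit.

The Nadaraya-Watson estimator has probability weights, but its bias is sensitive to the design. Local linear fitting removes this sensitivity by allowing negative weights; see Fan and Gijbels (1996). Hall and Presnell (1999) and Hall, Wolff and Yao (1999) reweighted the Nadaraya-Watson estimator to obtain both advantages. Cai (2001) proved that, for an α-mixing series with a univariate design density, the reweighted estimator has the local linear bias and variance at interior points. He also showed that it keeps the same rate at a fixed positive fraction of a bandwidth from the boundary. The method has since been used for quantiles (Cai, 2002) and conformal prediction (Lee, Xu and Xie, 2025). Das and Politis (2020) discussed the conflict between positivity and bias correction at an endpoint. Related recent work treats minimax distributional regression under scoring rules (Kunkel, Trabs and Gneiting, 2026) and nearest neighbour distances under dependence (Gao, Hou and Lin, 2026).

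A forecast, however, is made at the random point $X_{n+1}$. In a persistent series this point often lies at the edge of the past data, even when it is far from the edge of the support. Signed weights are not harmed by this. The theory of sequential prediction (Vovk, 2001; Azoury and Warmuth, 2001) implies that local linear fits attain the rate $n^{-4/(d+4)}$ of Stone (1982), up to a logarithm, for every stationary series with bounded data and martingale difference errors. Probability weights cannot extrapolate. It is therefore natural to ask whether their equivalence with local linear fitting needs mixing, how much it needs, and what is lost without it.

We answer these questions in every dimension, up to logarithms, for bounded data, martingale difference errors and two bounded derivatives. Mixing is needed, and the critical polynomial rate is $t^{-4/\{d(d+5)\}}$. Without mixing, the best exponent is that of a regression with $d+1$ covariates. The lower bounds cover every rule that issues one predictive distribution for all bounded functions of the response. In the univariate case the exponent is $4/5$ under enough mixing, $3/4$ under Markov reversibility alone, and $2/3$ under stationarity alone.

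The upper bounds rest on a geometric inequality. We attach to each observation the set of balls that contain it, which is a cone in $\mathbb R^{d+1}$. A point at which probability weights perform badly must add a definite volume to the union of the earlier cones. Strong mixing then limits how much of this volume can be added late in the sample.

We measure dependence through the covariates only. For a stationary process $\{X_t\}$, put

$$\alpha(t)=\sup\{|P(A\cap A')-P(A)P(A')|:\ A\in\sigma(X_s,\,s\le0),\ A'\in\sigma(X_s,\,s\ge t)\}.$$

Section 2 defines the estimator. Section 3 states the results and compares them with local linear fitting. The proofs are in the Appendix.

## 2 Recentred Nadaraya-Watson Estimation

Let $B$ be the closed unit ball of $\mathbb R^d$, and let $m(x)$ be the regression function of $\phi(Y_t)$ on $X_t\in B$. The weighted Nadaraya-Watson method imposes the moment condition $\sum w_t(X_t-x)=0$ on its final weights. This is infeasible when $x$ lies outside the convex hull of the data, so we replace it by a penalty. For $\tau\ge1$, let $w(x)$ minimize

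$$\Big|\sum_{t=1}^nw_t(X_t-x)\Big|+\sum_{t=1}^nw_t|X_t-x|^2+\tau|w| \tag{2.1}$$

over probability weights, where $|\cdot|$ is the Euclidean norm. Denote the minimum by $D_n(x)$. The criterion is strictly convex on the simplex, so the minimizer is unique. Define

$$\widehat m_n(x)=\sum_{t=1}^nw_t(x)\,\phi(Y_t),\qquad \widehat F_n(y\,|\,x)=\sum_{t=1}^nw_t(x)\,I(Y_t\le y).$$

Unless stated otherwise, $\tau^2=\log n$ and $n\ge3$. Choosing weights by minimizing an error bound goes back to Sacks and Ylvisaker (1978). Anava and Levy (2016) used a first-order analogue of (2.1), and its first two terms resemble the criterion of Abadie and L'Hour (2021).

The solution has a familiar form. Put

$$q_{a,x}(z)=|z-x|^2+a\cdot(z-x).$$

Then (2.1) is the maximum over $|a|\le1$ of $\sum w_tq_{a,x}(X_t)+\tau|w|$. By the minimax theorem there is a saddle point $(w,a)$. The Kuhn-Tucker conditions give a number $\lambda$ with $q_{a,x}(X_t)+\tau w_t/|w|\ge\lambda$ for all $t$, and equality when $w_t>0$. Multiplying by $w_t$ and summing shows that $\lambda=D_n(x)$. Hence

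$$\frac{\tau w_t}{|w|}=\{D_n(x)-q_{a,x}(X_t)\}_+,\qquad \sum_{t=1}^n\{D_n(x)-q_{a,x}(X_t)\}_+^2=\tau^2. \tag{2.2}$$

Thus $w_t$ is proportional to $(r^2-|X_t-x^*|^2)_+$, where $x^*=x-a/2$ and $r^2=D_n(x)+|a|^2/4$. In other words, $\widehat m_n(x)$ is the ordinary Nadaraya-Watson estimator with the Epanechnikov kernel, evaluated at a shifted point $x^*$. The convex program selects both the shift and the bandwidth.

## 3 Asymptotic Theory

Let $\mathcal G_t=\sigma(X_1,Y_1,\dots,X_{t-1},Y_{t-1},X_t)$. Fix $L\ge1$, $M\ge1$ and $\theta\ge0$. We use the following conditions.

- **C1.** $X_t\in B$ for all $t$, and $\phi$ is measurable with $|\phi|\le1$.
- **C2.** $E\{\phi(Y_t)\,|\,\mathcal G_t\}=m(X_t)$ for all $t$. For $x,z\in B$, $|\nabla m(x)|\le L$ and $|m(z)-m(x)-\nabla m(x)\cdot(z-x)|\le L|z-x|^2$.
- **C3.** $\{(X_t,Y_t)\}$ is stationary, and $\alpha(t)\le Mt^{-\theta}$ for $t\ge1$.
- **C4.** $\{(X_t,Y_t)\}$ is stationary, $d=1$, and $X_t=f(\xi_t)$ for a measurable $f$ and a stationary reversible Markov chain $\{\xi_t\}$.

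The first part of C2 says that $X_t$ carries the information relevant to the forecast. It holds when $\{Y_t\}$ is a time-homogeneous Markov process of order $d$ and $X_t=(Y_{t-1},\dots,Y_{t-d})$. For $\theta=0$, Condition C3 requires only stationarity. Condition C4 does not require a spectral gap.

Write $R_n=E\{\widehat m_n(X_{n+1})-m(X_{n+1})\}^2$. Throughout, $c$ and $C$ are positive constants that depend only on $d,L,M,\theta$.

**Theorem 1.** *Under C1 and C2, with $\tau^2=\log n$ used at every step,*

$$\frac1n\sum_{t=1}^nE\{\widehat m_t(X_{t+1})-m(X_{t+1})\}^2\le C\Big(\frac{\log n}n\Big)^{4/(d+5)}.$$

*If the process is also stationary, the same bound holds for $R_n$.*

The first assertion places no restriction on how the covariates move within $B$. They may trend, and they may react to past responses.

To state the converse, call $\widehat F$ a *proper forecast* if it is a probability measure on $\mathbb R$ that depends measurably on $X_1,Y_1,\dots,X_n,Y_n,X_{n+1}$. It need not be linear in the data or supported on the observed responses. In the spirit of the plug-in property of Bickel and Ritov (2003), define

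$$\mathcal R_n(\theta)=\inf_{\widehat F}\ \sup\ E\Big\{\int\phi\,d\widehat F-m(X_{n+1})\Big\}^2,$$

where the supremum is over all processes and functions $\phi$ that together satisfy C1–C3. Define $\mathcal R_n^{\rm rev}$ in the same way, with C4 in place of C3. Our weights do not involve $\phi$, so upper bounds for $R_n$ also bound these minimax risks.

**Theorem 2.** *Let $d\ge1$, $\theta\ge0$ and*

$$\kappa=\min\left\{\frac4{d+4},\ 1-\frac{d+1}{(d+5)(1+\theta)}\right\}.$$

*Under C1–C3, $R_n\le Cn^{-\kappa}\log^3n$. Conversely, $\mathcal R_n(\theta)\ge cn^{-\kappa}$ for all large $n$.*

The two expressions in $\kappa$ agree at

$$\theta_d=\frac4{d(d+5)}.$$

For example, $\theta_1=2/3$ and $\theta_2=2/7$. The mixing condition of Cai (2001) implies $\alpha(t)=O(1/t)$, which is enough in every dimension. At $\theta=0$ we have $\kappa=4/(d+5)$, so the exponent for $R_n$ in Theorem 1 cannot be improved.

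**Theorem 3.** *Under C1, C2 and C4, $R_n\le C(\log n/n)^{3/4}$. Conversely, $\mathcal R_n^{\rm rev}\ge cn^{-3/4}$ for all large $n$.*

The hard example in Theorem 3 is a reflected simple random walk with step size of order $n^{-1/2}$. The loss therefore occurs for a standard model of persistence.

For comparison, under C1, C2 and stationarity alone, a local linear forecast $\widetilde m_n$ with signed weights that do not involve $\phi$ satisfies

$$E\{\widetilde m_n-m(X_{n+1})\}^2\le C(\log n/n)^{4/(d+4)}. \tag{3.1}$$

This follows from a known regret bound, as we recall at the end of the Appendix. The minimax exponents are thus as follows.

| Stationary covariates | Signed weights | Proper forecasts |
|---|---|---|
| α-mixing, $\theta\ge\theta_d$ | $4/(d+4)$ | $4/(d+4)$ |
| α-mixing, $0<\theta<\theta_d$ | $4/(d+4)$ | $1-(d+1)/\{(d+5)(1+\theta)\}$ |
| Arbitrary | $4/(d+4)$ | $4/(d+5)$ |
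| Reversible Markov, $d=1$ | $4/5$ | $3/4$ |

The examples that give the slower rates are finite-state Markov chains that depend on $n$. In them every bounded function of the response has an affine regression function. Assuming more derivatives therefore does not remove the loss.

For probability weights that depend only on the covariates, the lower bounds already hold for the conditional mean of a response $Y_t=\pm1$. For general proper forecasts it matters that one distribution must serve every $\phi$. If $\phi$ is known in advance, one can simply truncate the signed forecast.

Call the covariates *exogenous* if C2 still holds when the whole covariate process is added to $\mathcal G_t$. In that case the choice $\tau=1$ removes the logarithms from Theorems 1 and 3. Our hard examples are exogenous, so $n^{-4/(d+5)}$ and $n^{-3/4}$ are then the exact minimax orders.

The upper bounds extend to prediction intervals.

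**Corollary.** *Suppose that $X_t\in B$ and $P(Y_t\le y\,|\,\mathcal G_t)=F(y\,|\,X_t)$. Suppose that $F(\cdot\,|\,x)$ is a continuous distribution function for each $x\in B$, and that each $F(y\,|\,\cdot)$ satisfies the bounds in C2. Under the respective dependence assumptions of Theorems 1–3, their upper bounds for $R_n$ hold for*

$$E\sup_y|\widehat F_n(y\,|\,X_{n+1})-F(y\,|\,X_{n+1})|^2.$$

*They also hold for the mean squared difference between $p'-p$ and the $\mathcal G_{n+1}$-conditional coverage of the interval between the $p$- and $p'$-quantiles of $\widehat F_n(\cdot\,|\,X_{n+1})$, where $0<p<p'<1$.*

We have not determined the sharp logarithmic factors in general, nor the exponent for reversible chains when $d\ge2$.

## Appendix: Proofs

For a set, $|\cdot|$ denotes Lebesgue measure. Put $\varepsilon_t=\phi(Y_t)-m(X_t)$ and $\nu=n/\tau^2$. In the upper bounds we may assume that $n$ is large.

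**Lemma 1.** *Assume C1 and C2, with $\tau^2=\log n$, or with $\tau=1$ and exogenous covariates. For $t\le n$,*

$$E\{\widehat m_t(X_{t+1})-m(X_{t+1})\}^2\le\frac Cn+C\int_0^1\eta\,P\{D_t(X_{t+1})>2\eta\}\,d\eta.$$

**Proof.** By C2 and (2.1), $|\sum_sw_s\{m(X_s)-m(x)\}|\le LD_t(x)$. In the exogenous case, the second moment of $\sum w_s\varepsilon_s$ given the covariates is at most $|w|^2\le D_t(x)^2$.

In the general case, (2.2) gives

$$\sum w_s\varepsilon_s=\frac{|w|}\tau\sum g(X_s)\varepsilon_s,\qquad\sum g(X_s)^2=\tau^2,$$

where $g(z)=(r^2-|z-x^*|^2)_+$, $|x^*|\le3/2$ and $r^2\le7+\tau$. This family of functions has a $1/n$-net in the supremum norm on $B$ with at most $(Cn)^{d+2}$ members.

For a fixed member $g_0$, Hoeffding's lemma and successive conditioning show that

$$E\exp\Big\{\pm\sum g_0(X_s)\varepsilon_s-\frac12\sum g_0(X_s)^2\Big\}\le1.$$

Apply Markov's inequality and a union bound, and approximate $g$ by a member of the net. With probability at least $1-1/n$, for all $x\in B$,

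$$\Big|\sum g(X_s)\varepsilon_s\Big|\le2+\frac12(\tau+1)^2+C\log n\le C\tau^2.$$

On this event $|\sum w_s\varepsilon_s|\le C\tau|w|\le CD_t(x)$.

The forecast error never exceeds 2. In both cases its second moment is therefore at most $4/n+CE\min\{D_t(X_{t+1}),1\}^2$. Integrating the tail proves the lemma. □

Let $\Omega=2B\times[0,1]$. For a point $x\in B$ and a finite set $S\subset B$, define

$$K(x)=\{(z,r)\in\Omega:|x-z|\le r\},\qquad K(S)=\bigcup_{x\in S}K(x).$$

For $0<h\le\rho\le1$, say that $x$ is *$(h,\rho)$-exposed* to $S$ if there is $a$ with $|a|\le\rho$ and $q_{a,x}>h^2$ on $S$. The next lemma allows exposed points to be counted by volume, much as in the approximation of convex bodies by polytopes (Dudley, 1974).

**Lemma 2.** *There is $c_d>0$ with the following property. If $x$ is $(h,\rho)$-exposed to $S$, then the part of $K(x)\setminus K(S)$ with $r\le\rho$ has volume at least $v=c_dh^{d+1}$.*

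**Proof.** Consider the tube

$$Z=\{x-sa/2+y:\ 1/4\le s\le1/2,\ |y|\le h/4\}.$$

It satisfies $|Z|\ge ch^{d-1}(|a|+h)$. Also $|z-x|\le(|a|+h)/4$ on $Z$, so $Z\subset2B$. For $z\in Z$ and $x'\in S$,

$$\begin{aligned}|x'-z|^2-|x-z|^2&=s\,q_{a,x}(x')+(1-s)|x'-x|^2-2y\cdot(x'-x)\\&\ge sh^2-\frac{|y|^2}{1-s}\ \ge\ \frac{h^2}8.\end{aligned}$$

Hence $(z,r)\in K(x)\setminus K(S)$ whenever $z\in Z$ and

$$|x-z|\le r<(|x-z|^2+h^2/8)^{1/2}.$$

The right endpoint is at most $(|a|+h)/2\le\rho$. The interval therefore has length at least $h^2/\{8(|a|+h)\}$. On multiplying by $|Z|$, the factor $|a|+h$ cancels. □

We now thin the sample, following the random sampling method of Clarkson and Shor (1989). Given $h\in(0,1]$, let $k=\lceil\tau^2h^{-4}\rceil$. Mark each time with probability $1/k$, independently of the other times and of the data.

Let $p_t(h,\rho)$ be the probability that $X_{t+1}$ is $(h,\rho)$-exposed to the marked points among $X_1,\dots,X_t$. Let $A_t(h,\rho)$ be the event that, for some $|a|\le\rho$, fewer than $k$ indices $s\le t$ satisfy $q_{a,X_{t+1}}(X_s)\le h^2$.

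**Lemma 3.** *For any covariates in $B$, $\{D_t(X_{t+1})>2h^2\}\subset A_t(h,1)$, and*

$$P\{A_t(h,\rho)\}\le3p_t(h,\rho),\qquad\frac1n\sum_{t=1}^np_t(h,\rho)\le\frac{C\rho}{\nu h^{d+5}}. \tag{A.1}$$

*For stationary covariates, the last bound also holds for $p_n(h,\rho)$.*

**Proof.** The inclusion follows from the second identity in (2.2). On $A_t(h,\rho)$, the conditional probability that none of the exceptional indices is marked is at least $(1-1/k)^{k-1}\ge1/3$.

Consider the marked times at which the covariate is exposed to all earlier marked covariates. By Lemma 2 they contribute disjoint subsets of $2B\times[0,\rho]$, each of volume at least $v$. There are therefore at most $C\rho/v$ such times. Taking expectations gives $k^{-1}\sum_tp_t(h,\rho)\le C\rho/v$, and $k\le2\tau^2h^{-4}$ yields (A.1). Under stationarity, $p_t(h,\rho)$ is nonincreasing in $t$. □

**Proof of Theorem 1.** Apply Lemmas 1 and 3 with $h^2=\eta$ and $\rho=1$. Both risks are at most

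$$\frac Cn+C\int_0^1\eta\min\{1,\nu^{-1}\eta^{-(d+5)/2}\}\,d\eta\le C\nu^{-4/(d+5)}.\qquad\square$$

For Theorem 2 we need a form of the Hilbert space covariance inequality of Dehling and Philipp (1982). Its error term involves the size of the random sets, and not the size of the ambient space.

**Lemma 4.** *Let $U,U'$ be jointly measurable random subsets of a bounded Euclidean set, determined by σ-fields with strong mixing coefficient at most $\alpha$. If $|U|,|U'|\le\Lambda$, then*

$$E|U\cap U'|\le\int P(\omega\in U)P(\omega\in U')\,d\omega+8\alpha\Lambda.$$

**Proof.** The indicators of $U$ and $U'$ are random elements of $L^2$ with norm at most $\Lambda^{1/2}$. By approximation it suffices to treat elements that take finitely many values $f_i$ and $f'_j$, on events $G_i$ and $G'_j$.

Put $c_{ij}=P(G_i\cap G'_j)-P(G_i)P(G'_j)$. Then $|\sum c_{ij}s_is'_j|\le4\alpha$ for all signs $s_i,s'_j$. Grothendieck's inequality, whose real constant is less than 2, gives $|\sum c_{ij}\langle f_i,f'_j\rangle|\le8\alpha\Lambda$. □

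**Lemma 5.** *Assume C1 and C3 with $\theta>0$, and let $\tau^2=\log n$. For $n^{-1/5}\le h\le1$ and $1\le T\le n^{1/(1+\theta)}$,*

$$p_n(h,1)\le C\log^2n\,\Big\{T^{-\theta}+\frac{(1+Th^4)^{1/(d+1)}}{nh^{d+4}}\Big\}.$$

**Proof.** Adjoining the independent marks does not increase $\alpha(t)$, as one sees by conditioning on them. For an interval of times $I$, let $S_I$ be the set of its marked covariates, and write $K_I=K(S_I)$.

Fix a positive integer $\ell$ with $(d+1)/\ell<\min(1,\theta)-\theta/(1+\theta)$. Put

$$n_0=\lfloor3^{-\ell}n\rfloor,\qquad\delta=1/\log n,\qquad Q=\lceil\log^2n\rceil,\qquad b=\lfloor n_0/(2Q)\rfloor.$$

Call $\omega\in\Omega$ *light* if $P(\omega\in K_{[1,b]})\le\delta$, and *heavy* otherwise. The set $\Omega_0$ of light points is nonrandom.

*Step 1: the past covers almost all heavy points.* Let $H_I$ be the set of heavy points outside $K_I$. An interval $I$ of length at least $n_0$ contains $Q$ intervals of length $b$ separated by gaps of length $b$. Applying the mixing inequality to these intervals one at a time gives

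$$P(\omega\in H_I)\le(1-\delta)^Q+\alpha(b)/\delta\le n^{-1}+\alpha(b)\log n\equiv\gamma.$$

Define $\Gamma$ by $\Gamma^\ell=2|\Omega|/v$, so that $\Gamma\le Cn^{(d+1)/\ell}$. Let $\Lambda_i=\Gamma^{-i}|\Omega|$, and let $\pi_i=P(|H_I|>\Lambda_i)$ for $I$ of length $3^in_0$. Then $\pi_0=0$ and $\Lambda_\ell=v/2$.

Divide an interval $I$ of length $3^{i+1}n_0$ into thirds. Let $U$ be the uncovered heavy set of the first third if its volume is at most $\Lambda_i$, and let $U$ be empty otherwise. Define $U'$ in the same way from the last third. Outside an event of probability at most $2\pi_i$, we have $H_I\subset U\cap U'$. By Lemma 4, $E|U\cap U'|\le\{\gamma+8\alpha(b)\}\Lambda_i$. Markov's inequality now gives

$$\pi_{i+1}\le2\pi_i+\Gamma\{\gamma+8\alpha(b)\}.$$

By the choice of $\ell$,

$$P(|H_{[1,n]}|>v/2)\le2^\ell\Gamma\{\gamma+8\alpha(b)\}\le Cn^{-\theta/(1+\theta)}\le CT^{-\theta}.$$

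Let $E_t$ be the event that $|\{K(X_t)\cap\Omega_0\}\setminus K_{[1,t-1]}|\ge v/2$, and put $p^\circ=P(E_{n+1})$. Lemma 2 shows that

$$p_n(h,1)\le p^\circ+CT^{-\theta}. \tag{A.2}$$

*Step 2: a block with many gains occupies many centres.* Let $T_0=\max(\lceil T\rceil,k)$ and $s=T_0/k\ge1$. The restrictions on $h$ and $T$ ensure that $2T_0\le b$ for large $n$. Take $I=[1,T_0]$, and let $N$ be the number of marked $t\in I$ for which $E_t$ occurs.

Stationarity gives $P(E_t)\ge p^\circ$ for $t\in I$. Let $E'_t$ be the event that at most $2s$ times in $I\setminus\{t\}$ are marked. Then $P(E'_t)\ge1/2$. Given the covariates, $E_t$ and $E'_t$ are decreasing in the marks, and neither involves the mark at $t$. By Harris's inequality, decreasing events of independent variables are positively correlated. Hence

$$P(t\text{ is marked},\ E_t,\ E'_t)\ge p^\circ/(2k).$$

At most $\min(N,3s)$ of these $T_0$ events can occur together. Therefore

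$$E\min(N,3s)\ge sp^\circ/2. \tag{A.3}$$

Put $r^*(z)=\sup\{r:(z,r)\in\Omega_0\}$, with $\sup\emptyset=0$. If $(z,r)$ is light and $(z',r')\in\Omega$ satisfies $r'+|z-z'|\le r$, then $(z',r')$ is light. So $r^*$ is 1-Lipschitz. The section of $K_I\cap\Omega_0$ above $z$ has length

$$f(z)=\{r^*(z)-\operatorname{dist}(z,S_I)\}_+.$$

This function is 2-Lipschitz and at most 1. Thus $W=\{z\in2B:f(z)>0\}$ satisfies $|W|\ge c(\max f)^d$.

The $N$ counted times contribute disjoint subsets of $K_I\cap\Omega_0$, so

$$Nv/2\le\int f\le|W|\max f\le C|W|^{1+1/d}.$$

It follows that

$$|W|\ge ch^dN^{d/(d+1)}\ge\mu\min(N,3s),\qquad\text{where }\mu=ch^d(3s)^{-1/(d+1)}.$$

Cut $W$ by a half-space $\{z_1\le\lambda\}$ to obtain a subset $Z_I$ of volume exactly $\mu\min(N,3s)$. By (A.3),

$$|Z_I|\le3s\mu,\qquad E|Z_I|\ge s\mu p^\circ/2. \tag{A.4}$$

The set $Z_I$ depends only on the covariates and marks in $I$. Define it for other blocks of length $T_0$ by shifting time.

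*Step 3: separated blocks occupy nearly disjoint sets.* Let $J$ be the largest integer with $2^{J+1}T_0\le b$. Place $2^J$ equally spaced blocks of length $T_0$ in $[1,b]$, with gaps of length $T_0$. Let $U_i$ be the union of the sets $Z_I$ over the first $2^i$ blocks. By the definition of $r^*$,

$$P(z\in U_i)\le P\{\operatorname{dist}(z,S_{[1,b]})<r^*(z)\}\le\delta. \tag{A.5}$$

For $i<J$, let $U'_i$ be the union over the next $2^i$ blocks. Lemma 4, (A.4) and (A.5) give

$$E|U_i\cap U'_i|\le\delta E|U_i|+24\cdot2^is\mu\,\alpha(T_0).$$

With $e_i=2^{-i}E|U_i|$, inclusion-exclusion yields

$$e_{i+1}\ge(1-\delta/2)e_i-12s\mu\,\alpha(T_0).$$

Since $J\le\log_2n$, we have $(1-\delta/2)^J\ge1/4$. Also $e_J\le C\delta T_0/b$ by (A.5). Hence

$$s\mu p^\circ/8\le e_0/4\le C\delta T_0/b+12Js\mu\,\alpha(T_0),$$

and so

$$p^\circ\le\frac{C\delta k}{b\mu}+CT^{-\theta}\log n.$$

Finally, $k\le2h^{-4}\log n$, $b\ge cn/\log^2n$ and $s\le1+2Th^4$. Substituting these bounds and using (A.2) proves the lemma. □

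The next lemma reduces the lower bounds to a property of the covariates.

**Lemma 6.** *Let $\{X_t\}$ be stationary in $B$, and let $\eta>0$ and $k\ge1$. Let $A$ be an event determined by $X_1,\dots,X_{n+1}$. Suppose that on $A$ there is a unit vector $u$ such that, with $\lambda=u\cdot X_{n+1}$,*

1. *$\lambda\ge\eta$, and $|u\cdot X_t|\le\lambda+\eta$ for all $t\le n$;*
2. *$|u\cdot X_t|\le\lambda-\eta$ for all but at most $k$ indices $t\le n$.*

*Then every proper forecast has risk at least $cP(A)\min(\eta^2,1/k)$ for some stationary model and some $\phi$ satisfying C1 and C2, in which these covariates are exogenous and $m$ is linear.*

**Proof.** Draw $\beta$ uniformly from the $d$ coordinate vectors multiplied by $1/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_{n^2}$. Set $\phi(\pm j)=\pm\sigma_j$ for $1\le j\le n^2$, and $\phi=0$ elsewhere.

Given the covariates and these parameters, let the $V_t$ be independent signs with means $\beta\cdot X_t$. Let the $U_t$ be uniform on $\{1,\dots,n^2\}$, independent of one another and of everything else. Put

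$$Y_t=\sigma_{U_t}V_tU_t.$$

Then $\phi(Y_t)=V_t$. Each fixed $(\beta,\sigma)$ gives a model of the required kind, with $m(x)=\beta\cdot x$. It suffices to bound the average risk.

The event that $U_1,\dots,U_n$ are distinct has probability at least $1/2$ and is independent of $A$. On this event the signs of $Y_1,\dots,Y_n$ are uniform, whatever the values of the covariates, $\beta$ and the $V_t$. So, given the data, $(\beta,V_1,\dots,V_n)$ has the same law as given the covariates alone. The unused signs $\sigma_j$ remain uniform and independent of this vector. Moreover,

$$\int\phi\,d\widehat F=\sum_{t=1}^nw_tV_t+\sum_{j\text{ unused}}\sigma_j\big(\widehat F\{j\}-\widehat F\{-j\}\big),\qquad w_t=\widehat F\{Y_t\}-\widehat F\{-Y_t\}.$$

The $w_t$ are functions of the data, and $\sum|w_t|\le1$. The conditional risk is therefore at least

$$\frac1{4d}\Big|\sum w_tX_t-X_{n+1}\Big|^2+\frac34\sum w_t^2. \tag{A.6}$$

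On $A$, let $W$ be the sum of $|w_t|$ over the exceptional indices. Then

$$u\cdot\sum w_tX_t\le W(\lambda+\eta)+(1-W)(\lambda-\eta)=\lambda-(1-2W)\eta.$$

If $W\le1/4$, the first term of (A.6) is at least $\eta^2/(16d)$. Otherwise the second term is at least $3/(64k)$. □

For probability weights that depend only on the covariates, (A.6) holds directly with $Y_t=V_t$. This justifies the remark on binary responses in Section 3.

**Proof of Theorem 2.** *Upper bound.* Theorem 1 covers $\theta=0$, so let $\theta>0$. Put $T_1=n^{1/(1+\theta)}$, $\eta_1=T_1^{-2/(d+5)}$ and

$$r_1=\eta_1^2T_1^{-\theta}=n^{-1}\eta_1^{-(d+1)/2},\qquad r=n^{-\kappa}=\max\{n^{-4/(d+4)},r_1\}.$$

By Lemmas 1 and 3 it suffices to bound $\int_0^1\eta\,p_n(\sqrt\eta,1)\,d\eta$. The range $\eta\le\sqrt r$ contributes at most $r$. By Lemma 3, the range $\eta\ge\eta_1$ contributes at most $Cr_1\log n$.

For $\sqrt r\le\eta\le\eta_1$, take $T=(\eta^2/r)^{1/\theta}$. Then $1\le T\le T_1$ and $\sqrt\eta\ge n^{-1/5}$. Lemma 5 gives

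$$\eta^2p_n(\sqrt\eta,1)\le C\log^2n\,\big\{r+n^{-1}\eta^{-d/2}+n^{-1}\eta^{-d/2}(T\eta^2)^{1/(d+1)}\big\}.$$

The second term in braces is at most $n^{-1}r^{-d/4}\le r$. The third is a multiple of a power of $\eta$, so it is largest at an endpoint of the range. At $\eta=\sqrt r$ we have $T\eta^2\le1$, and the term is at most $r$. At $\eta=\eta_1$ we have $T\eta^2\le\eta_1^{-(d+1)/2}$, and the term is at most $r_1$. Integration against $d\eta/\eta$ gives $Cr\log^3n$.

*Lower bound.* The bound $cn^{-4/(d+4)}$ is classical for independent data (Stone, 1982). In our class it follows from Assouad's lemma with uniform covariates and responses $\pm1$. One uses on the order of $h^{-d}$ disjoint smooth bumps of width $h=n^{-1/(d+4)}$ and height $ch^2$.

For the other bound we use a chain that rests at the origin and occasionally travels along an outward spiral. A resting state serves a similar purpose in Han, Jana and Wu (2021).

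Put $T=\lfloor n^{1/(1+\theta)}/2\rfloor$ and $\eta=T^{-2/(d+5)}$. Choose unit vectors $u_0,\dots,u_{J-1}$ with nonnegative coordinates and mutual distances at least $2\sqrt\eta$, where $J\ge c\eta^{-(d-1)/2}$. For $d=1$, take $J=1$. Define

$$x_0=0,\qquad x_j=\lambda_ju_{j\bmod J},\qquad\lambda_j=\frac12+\frac j{2T}\qquad(1\le j\le T).$$

From $x_0$ the chain moves to $x_1$ with probability $1/n$ and otherwise stays. From $x_1$ it passes through $x_2,\dots,x_T$ and returns to $x_0$. Start it in its stationary law $\pi$, for which $\pi(x_0)=(1+T/n)^{-1}$.

We first check C3. With $\Pi$ the transition matrix,

$$\alpha(t)\le\sum_x\pi(x)\|\Pi^t(x,\cdot)-\pi\|_{\rm TV}.$$

Comparing both laws with the point mass at $x_0$ gives $\alpha(t)\le2T/n\le(2T)^{-\theta}$. This suffices for $t<T$. Next, $\Pi^T(x,x_0)\ge1-T/n$ for every state $x$. For $jT\le t<(j+1)T$ with $j\ge1$, Doeblin's coupling therefore gives

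$$\alpha(t)\le(T/n)^j\le(2^jT)^{-\theta}\le t^{-\theta}.$$

Let $A$ be the event that, for some $1\le j\le T$, we have $X_1=\dots=X_{n+1-j}=x_0$ and $X_{n+1}=x_j$. Then

$$P(A)=\pi(x_0)\sum_{j=1}^T\frac1n\Big(1-\frac1n\Big)^{n-j}\ge\frac{cT}n.$$

On $A$, take $u=u_{j\bmod J}$. All past projections on $u$ lie in $[0,\lambda_j]$. Points in other directions have projection at most $\lambda_j(1-2\eta)\le\lambda_j-\eta$. At most $2T\eta/J\le C\eta^{-2}$ past points in the direction $u$ have projection above $\lambda_j-\eta$. Lemma 6 yields

$$\mathcal R_n(\theta)\ge c\,\frac Tn\,\eta^2\ge c\,n^{-1+(d+1)/\{(d+5)(1+\theta)\}}.\qquad\square$$

**Proof of Theorem 3.** *Upper bound.* Extend the chain to all integer times, and fix $0<h\le\rho\le1$. As before, $k=\lceil\tau^2h^{-4}\rceil$. In one dimension, $q_{a,x}\le0$ between $x$ and $x-a$. On $A_n(h,1)\setminus A_n(h,\rho)$, one of the intervals $[X_{n+1},X_{n+1}+\rho]$ and $[X_{n+1}-\rho,X_{n+1}]$ therefore contains fewer than $k$ past observations. By symmetry it suffices to treat the first. We adapt the classical device of splitting a random walk at its maximum.

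Let $G_t^-$ be the event that fewer than $k$ of $X_{t-n},\dots,X_{t-1}$ lie in $[X_t,X_t+\rho]$. Define $G_t^+$ in the same way from $X_{t+1},\dots,X_{t+n}$. Given $\xi_t$, the reversed past and the future are independent and identically distributed. Hence

$$P(G_t^-)^2\le E\{P(G_t^-\,|\,\xi_t)^2\}=P(G_t^-\cap G_t^+).$$

Divide $[-1,1]$ into at most $3/\rho$ cells of length at most $\rho$. Among $n$ consecutive times, consider those at which $G_t^-\cap G_t^+$ occurs and $X_t$ lies in a given cell. If $t$ has the smallest covariate among them, all the others have covariates in $[X_t,X_t+\rho]$. So there are at most $2k$ such times. Stationarity gives $P(G_t^-\cap G_t^+)\le6k/(n\rho)$.

Combining this with Lemma 3, and writing $\eta=h^2$, we obtain

$$P\{D_n(X_{n+1})>2\eta\}\le\frac{C\rho}{\nu\eta^3}+\frac C{(\nu\eta^2\rho)^{1/2}}.$$

For $\nu^{-2/5}\le\eta\le\nu^{-1/4}$, the choice $\rho=(\nu\eta^4)^{1/3}$ lies in $[h,1]$. It gives the bound $C\nu^{-2/3}\eta^{-5/3}$, which is trivially true for smaller $\eta$. For larger $\eta$, Lemma 3 gives the bound $C\nu^{-1}\eta^{-3}$. By Lemma 1,

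$$R_n\le\frac Cn+C\nu^{-2/3}\int_0^{\nu^{-1/4}}\eta^{-2/3}\,d\eta+\frac C\nu\int_{\nu^{-1/4}}^1\eta^{-2}\,d\eta\le C\nu^{-3/4}.$$

*Lower bound.* Put $J=\lceil5\sqrt n\rceil$ and $g=\lceil n^{1/4}\rceil$. Let $\xi_t$ be the simple symmetric random walk on $\{0,\dots,J\}$, in which a step out of this set is replaced by staying in place. The walk is reversible with respect to the uniform law. Start it in that law, and set $X_t=\xi_t/J$.

For large $n$, the state $i=\xi_{n+1}$ lies in $[J/2,3J/4]$ with probability at least $1/5$. Run the walk backward from $i$, and consider three successive events.

1. It reaches $i-2g$ before $i+g$, within $12g^2$ steps. The exit probability is $1/3$ and the mean exit time is $2g^2$, so this event has probability at least $1/6$.
2. It then reaches $0$ before $i-g$. This has probability $g/(i-g)\ge g/J$.
3. It then stays below $i-g$ for $n$ steps. The squared position has drift at most one, and $i-g\ge J/3$. By optional stopping, this has probability at least $1-9n/J^2\ge1/2$.

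By the strong Markov property, all of this occurs with probability at least $g/(60J)$. When it does, the two conditions of Lemma 6 hold with $u=1$, $\eta=g/J$ and $k=12g^2$. Therefore $\mathcal R_n^{\rm rev}\ge cn^{-1/4}n^{-1/2}$. □

**Proof of the Corollary.** Take a $1/n$-net $\{x_i\}$ of $B$ with at most $Cn^d$ points. Choose $y_{ij}$ with $F(y_{ij}\,|\,x_i)=j/n$ for $1\le j<n$. The union bound in Lemma 1 can include all the functions $I(\cdot\le y_{ij})$, at the cost of a larger constant. So, with probability at least $1-1/n$, the error at every $y_{ij}$ is at most $CD_n(X_{n+1})$.

Let $x_i$ be a net point nearest to $X_{n+1}$. The increments of $F(\cdot\,|\,X_{n+1})$ along $-\infty,y_{i1},\dots,y_{i,n-1},\infty$ are at most $(2L+1)/n$. By monotonicity, the uniform error is at most $CD_n(X_{n+1})+C/n$. The bound of Lemma 1 thus holds for the uniform error, and the proofs of the theorems apply unchanged.

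Finally, the $p$-quantile $\widehat y_p$ satisfies $\widehat F_n(\widehat y_p-\,|\,X_{n+1})\le p\le\widehat F_n(\widehat y_p\,|\,X_{n+1})$. By continuity, $|F(\widehat y_p\,|\,X_{n+1})-p|$ is at most the uniform error. This proves the coverage statement. □

**Proof of (3.1).** Let $\psi_t=(1,X_t^\top)^\top$ and $y_t=\phi(Y_t)$. The Vovk-Azoury-Warmuth forecast is

$$\widetilde y_t=\psi_t^\top\Big(I+\sum_{s\le t}\psi_s\psi_s^\top\Big)^{-1}\sum_{s<t}\psi_sy_s.$$

For every sequence with $|\psi_t|^2\le2$ and $|y_t|\le1$, and every $\beta\in\mathbb R^{d+1}$, it satisfies

$$\sum_{t\le n}(y_t-\widetilde y_t)^2\le\sum_{t\le n}(y_t-\beta\cdot\psi_t)^2+|\beta|^2+(d+1)\log(1+2n);$$

see Cesa-Bianchi and Lugosi (2006, Theorem 11.8).

Partition $B$ into at most $Ch^{-d}$ cells of diameter at most $h$. Run this forecast separately in each cell, and compare it with a first-order Taylor polynomial of $m$ in that cell. Summing over the cells and using C2 gives

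$$\frac1n\sum_{t\le n}E\{\widetilde y_t-m(X_t)\}^2\le Ch^4+\frac{C\log n}{nh^d}.$$

Let $\widetilde m_n$ be the average, over $0\le j<n$, of the forecasts of $y_{n+1}$ computed from the last $j$ pairs. By stationarity and convexity, its risk obeys the same bound. Take $h=(\log n/n)^{1/(d+4)}$. □

## References

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *Journal of the American Statistical Association*, **116**, 1817–1834.

Anava, O. and Levy, K.Y. (2016). $k^*$-nearest neighbors: From global to local. *Advances in Neural Information Processing Systems*, **29**.

Azoury, K.S. and Warmuth, M.K. (2001). Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, **43**, 211–246.

Bickel, P.J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *The Annals of Statistics*, **31**, 1033–1053.

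Cai, Z. (2001). Weighted Nadaraya-Watson regression estimation. *Statistics and Probability Letters*, **51**, 307–318.

Cai, Z. (2002). Regression quantiles for time series. *Econometric Theory*, **18**, 169–192.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games.* Cambridge University Press, Cambridge.

Clarkson, K.L. and Shor, P.W. (1989). Applications of random sampling in computational geometry, II. *Discrete and Computational Geometry*, **4**, 387–421.

Das, S. and Politis, D.N. (2020). Nonparametric estimation of the conditional distribution at regression boundary points. *The American Statistician*, **74**, 233–242.

Dehling, H. and Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. *The Annals of Probability*, **10**, 689–701.

Dudley, R.M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, **10**, 227–236.

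Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications.* Chapman and Hall, London.

Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

Hall, P. and Presnell, B. (1999). Intentionally biased bootstrap methods. *Journal of the Royal Statistical Society, Series B*, **61**, 143–158.

Hall, P., Wolff, R.C.L. and Yao, Q. (1999). Methods for estimating a conditional distribution function. *Journal of the American Statistical Association*, **94**, 154–163.

Han, Y., Jana, S. and Wu, Y. (2021). Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947.

Kunkel, L., Trabs, M. and Gneiting, T. (2026). Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Lee, J., Xu, C. and Xie, Y. (2025). Kernel-based optimally weighted conformal time-series prediction. *International Conference on Learning Representations*.

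Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. *The Annals of Statistics*, **6**, 1122–1137.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, **10**, 1040–1053.

Vovk, V. (2001). Competitive on-line statistics. *International Statistical Review*, **69**, 213–248.
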